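# Generic Exponential Convergence of Adaptive Reduced Bases in Global Optimal Control of a Nonsmooth Semilinear Elliptic PDE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study optimal control of $-\Delta y+\max\{0,y\}=\mathcal B\mu$ with $p$ scalar controls, in space dimension at most three, with a state cost that is Lipschitz on bounded subsets of $L^2$. An adaptive reduced basis method, which globally minimizes a reduced lower bound in each step, certifies a global $\varepsilon$-minimizer with $O(\log(1/\varepsilon))$ basis functions for almost every reference control. For tracking costs and injective $\mathcal B$, the same holds for almost every desired state. No condition on the zero set of the state and no second-order condition is assumed. For unconstrained controls and a Gaussian reference control, at most $(p+C)\log_2(C/\varepsilon)$ functions are needed with any prescribed probability below one, where $C$ is independent of $p$ for bounded $\|\mathcal B\|$. For fixed $p$, a second reduced model needs $O(\log(1/\varepsilon))$ PDE solves in total on average. In contrast, spaces fixed in advance can be limited to algebraic convergence.

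**Keywords:** Nonsmooth optimization, global optimization, semilinear elliptic equations, reduced basis method, error estimation, generic growth conditions.

## 1 Introduction

The subject of this paper is the global solution of the nonsmooth and nonconvex problem

$$
\begin{aligned}
&\min_{(y,\mu)}\; j(y)+\frac\sigma2|\mu-\xi|^2\\
&\text{s.t. }(y,\mu)\in V\times\mathcal P,\qquad -\Delta y+\max\{0,y\}=\mathcal B\mu\ \text{ in }V',
\end{aligned}\tag{$\mathbf P$}
$$

where $V=H_0^1(\Omega)$ and $\xi$ is a reference control. We write $v_\pm=\max\{0,\pm v\}$. Unless indicated otherwise, norms and distances of functions refer to $L^2(\Omega)$. The following conditions are in force throughout.

**Assumption 1.1.**
1) *$\Omega\subset\mathbb R^d$, $d\le3$, is a bounded domain,*
2) *$j:L^2(\Omega)\to\mathbb R$ is bounded below and Lipschitz on bounded sets,*
3) *$\sigma>0$ and $\xi\in\mathbb R^p$,*
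4) *$\mathcal P\subset\mathbb R^p$ is nonempty and closed,*
5) *$\mathcal B:\mathbb R^p\to L^2(\Omega)$ is linear.*

A weighted control norm can be removed by a linear substitution. A fixed source can be included by freezing one component of $\mu$ in $\mathcal P$. The state equation has a unique solution $y(\mu)\in V$, which is Lipschitz in $\mu$, cf. [3, Proposition 2.2]. We set

$$
J(\mu)=j(y(\mu))+\frac\sigma2|\mu-\xi|^2,\qquad \bar J=\min_{\mathcal P}J .
$$

Reduced basis (RB) methods for this problem, with $\xi=0$, were proposed by Bernreuther, Müller and Volkwein [3]. Their a-priori estimate for the state needs on the order of $\varepsilon^{-p}$ snapshots for accuracy $\varepsilon$, and their experiments identify the nonsmoothness as the obstacle to model order reduction (MOR). They also observe that a basis built during the optimization stays very small, even for large $p$. No convergence analysis accompanies this observation. Our aim is to prove that adaptivity does remove the obstacle.

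The convergence theory of greedy bases rests on Kolmogorov widths [10], and fast decay of the widths is usually derived from holomorphy [6], which is absent here. For smooth problems, trust-region RB methods converge to stationary points [15, 17]. For linear-quadratic problems, convergence of an adaptive method is proved in [14]. Subspace methods for eigenvalue optimization converge superlinearly near a smooth nondegenerate optimizer [13].

Outside MOR, global optimality in semilinear control can be verified if the adjoint state is small enough [1]. Certified optimization based on Lipschitz continuity alone has algebraic cost at a smooth nondegenerate minimizer [2]. Nearly linear local convergence for nonsmooth functions is available under structural hypotheses that are generic in the semialgebraic class [9]. The function $J$ need not belong to that class. We are not aware of an earlier exponential rate for the RB approximation of $(\mathbf P)$.

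We prove the following results for Algorithm 1 below, which enriches the basis at global minimizers of a reduced lower bound.

- **Generic growth** (Theorems 3.4 and 3.5). For almost every $\xi$, there is one linearization of the max term whose $L^1$-error is at most $t\,(J(\mu)-\bar J)$ on all of $\mathcal P$. For Gaussian $\xi$, the constant $t$ has a tail bound independent of $p$.
- **Exponential convergence** (Theorem 3.7 and Corollary 3.8). Under this growth condition, a global $\varepsilon$-minimizer is certified with at most
$$
\bigl(p+C\,t^{2d/(4-d)}\bigr)\log_2(C/\varepsilon)
$$
basis functions. This is our main result. As usual for greedy methods, it counts snapshots and not the work spent on selecting them.
- **Total cost for fixed $p$** (Theorem 3.10). With an error estimator that is evaluated by linear programming, the total number of PDE solves is $O(\log(1/\varepsilon))$ on average over $\xi$ in a ball.

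Perturbing $\xi$ does not make the problem smooth at its solution. The optimal state may vanish identically for an open set of $\xi$, see Remark 3.6.

Section 2 treats the state equation and introduces two certified reduced models. Section 3 contains a lower bound for fixed spaces, the adaptive algorithm and its analysis. Section 4 summarizes the results and their limits.

## 2 MOR for the State Equation

### 2.1 Linearizations of the State Equation

The set $\mathcal X=\{\chi\in L^\infty(\Omega):0\le\chi\le1\}$ is compact and metrizable in the weak-$*$ topology. For $\chi\in\mathcal X$, let $G_\chi=(-\Delta+\chi)^{-1}$ with homogeneous Dirichlet conditions. These operators are self-adjoint on $L^2(\Omega)$ and preserve nonnegativity. They occur as generalized derivatives of the solution map in [5].

With $\lambda_1$ the first Dirichlet eigenvalue of $-\Delta$, put

$$
G=G_{1/2},\qquad q=\tfrac12\|G\|=\frac1{1+2\lambda_1},\qquad C_q=\frac{1+q}{(1-q)^2},\qquad C_\Omega=4\lambda_1^{d/4-1}.
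$$

The identity $G_\chi=G-G(\chi-\frac12)G_\chi$ gives

$$
\|G_\chi f\|\le(1-q)^{-1}\|Gf\|. \tag{1}
$$

The error of replacing $y_+$ by $\chi y$ is measured by

$$
r_\chi(\mu)=y(\mu)_+-\chi\,y(\mu)\ge0,\qquad \rho(\mu,\chi)=\int_\Omega r_\chi(\mu)\,\mathrm dx .
$$

For every $\chi\in\mathcal X$, the state equation can be written as

$$
y(\mu)=G_\chi\mathcal B\mu-G_\chi r_\chi(\mu). \tag{2}
$$

The following standard spectral estimate shows that the last term is compressible.

**Lemma 2.1.** *Let $\chi\in\mathcal X$ and $\lambda>0$. Let $\Pi_\lambda$ be the spectral projection of $-\Delta+\chi$ for the eigenvalues below $\lambda$. Then, for $f\in L^2(\Omega)$,*

$$
\operatorname{rank}\Pi_\lambda\le|\Omega|\lambda^{d/2},\qquad \|(I-\Pi_\lambda)G_\chi f\|\le4\lambda^{d/4-1}\|f\|_{L^1}.
$$

*Moreover, $\|G_\chi f\|\le C_\Omega\|f\|_{L^1}$, and the Hilbert–Schmidt norm of $G$ satisfies $\|G\|_{\rm HS}\le C_\Omega|\Omega|^{1/2}$.*

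*Proof.* The Dirichlet heat kernel of $-\Delta+\chi$ lies between zero and the heat kernel of $\mathbb R^d$, cf. [8]. The orthonormal eigenpairs $(\beta_k,\phi_k)$ therefore satisfy $\sum_ke^{-s\beta_k}\phi_k^2\le(4\pi s)^{-d/2}$ almost everywhere. Taking $s=1/\lambda$ gives $\sum_{\beta_k<\lambda}\phi_k^2\le\lambda^{d/2}$.

Integration yields the rank bound, and Minkowski's inequality yields $\|\Pi_\lambda f\|\le\lambda^{d/4}\|f\|_{L^1}$. Since $d\le3$,

$$
\|(I-\Pi_\lambda)G_\chi f\|^2\le\sum_{i\ge0}(2^i\lambda)^{-2}(2^{i+1}\lambda)^{d/2}\|f\|_{L^1}^2\le16\lambda^{d/2-2}\|f\|_{L^1}^2 .
$$

For $\lambda=\lambda_1$ we have $\Pi_\lambda=0$, which gives the bound for $G_\chi$. The same dyadic sum, combined with the rank bound, gives the Hilbert–Schmidt estimate. □

All linearization errors are controlled by one convex function. Define

$$
\Psi(\mu)=\int_\Omega y(\mu)_-\,\mathrm dx,\qquad s_\chi=\mathcal B^*G_\chi(\chi-1),\qquad \chi(\nu)=\mathbb 1_{\{y(\nu)>0\}},\qquad s(\nu)=s_{\chi(\nu)} .
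$$

**Lemma 2.2.** *For all $\mu,\nu,h\in\mathbb R^p$ and $\chi\in\mathcal X$,*

$$
\rho(\mu,\chi)\le\Psi(\mu)-s_\chi\cdot\mu,\qquad \Psi(\nu)=s(\nu)\cdot\nu,\qquad s_\chi\cdot h\le\frac{|\Omega|^{1/2}}{1-q}\|G\mathcal Bh\|. \tag{3}
$$

*In particular, $\Psi$ is convex and $s(\nu)\in\partial\Psi(\nu)$. For $0\le\phi\in L^2(\Omega)$, the function $\mu\mapsto\int_\Omega\phi\,y(\mu)\,\mathrm dx$ is concave.*

*Proof.* Equation (2) and $y_-+y=y_+$ imply

$$
\Psi(\mu)-s_\chi\cdot\mu=\rho(\mu,\chi)+\int_\Omega(1-\chi)\,G_\chi r_\chi(\mu)\,\mathrm dx .
$$

Both terms on the right are nonnegative, and both vanish for $\chi=\chi(\mu)$. This proves the first two assertions in (3), and the third follows from (1). Finally, (2) shows that $\int\phi\,y(\mu)=\min_\chi\int\phi\,G_\chi\mathcal B\mu$, which is a minimum of linear functions. □

### 2.2 RB Models and Error Estimators

Suppose that snapshots have been computed at $\mu_1,\dots,\mu_\ell$. A *certified model* assigns to each $\mu$ a reduced state $y_\ell(\mu)$ and a bound

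$$
\|y(\mu)-y_\ell(\mu)\|\le\Delta_\ell(\mu). \tag{4}
$$

Our first model is an $L^2$ version of the residual-based model in [3]. Let $V_\ell=\operatorname{span}\{y(\mu_1),\dots,y(\mu_\ell)\}$, with $V_0=\{0\}$. The state equation is equivalent to $N(y)=G\mathcal B\mu$, where $N(v)=v+\frac12G|v|$. The *Petrov–Galerkin model* is defined by

$$
y_\ell(\mu)\in V_\ell,\qquad N(y_\ell(\mu))-G\mathcal B\mu\perp V_\ell,\qquad \Delta_\ell(\mu)=\frac{\|N(y_\ell(\mu))-G\mathcal B\mu\|}{1-q}.
$$

Thus the PDE is tested with $GV_\ell$. As in [3], evaluating the estimator involves a linear solve with a fixed operator.

**Proposition 2.3.** *The Petrov–Galerkin model is well defined, and*

$$
\|y(\mu)-y_\ell(\mu)\|\le\Delta_\ell(\mu)\le C_q\operatorname{dist}(y(\mu),V_\ell).
$$

*Proof.* Let $P_\ell$ be the orthogonal projection onto $V_\ell$. The reduced state is the fixed point of $v\mapsto P_\ell(G\mathcal B\mu-\frac12G|v|)$, a contraction with constant $q$. From $y_\ell-P_\ell y=\frac12P_\ell G(|y|-|y_\ell|)$ we get $\|y-y_\ell\|\le(1-q)^{-1}\operatorname{dist}(y,V_\ell)$. The claim now follows from

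$$
(1-q)\|v-w\|\le\|N(v)-N(w)\|\le(1+q)\|v-w\|.\qquad\square
$$

The second model needs neither PDE solves nor quadrature for its evaluation. It encloses $\Psi$ between chords and tangents, as in sandwich algorithms [4]. Let $\mathcal S_\ell$ consist of $\mu_1,\dots,\mu_\ell$ and the $2p$ signed unit vectors. Set

$$
\overline\Psi_\ell(\mu)=\min\Bigl\{\sum_{\nu\in\mathcal S_\ell}\alpha_\nu\Psi(\nu):\ \alpha\ge0,\ \sum_{\nu\in\mathcal S_\ell}\alpha_\nu\nu=\mu\Bigr\},\qquad
\underline\Psi_\ell(\mu)=\max_{\nu\in\mathcal S_\ell}s(\nu)\cdot\mu .
$$

The linear program is feasible and bounded below. For any minimizer $\alpha$, the *conic model* is

$$
y_\ell(\mu)=\sum_{\nu\in\mathcal S_\ell}\alpha_\nu y(\nu),\qquad \Delta_\ell(\mu)=C_\Omega\bigl(\overline\Psi_\ell(\mu)-\underline\Psi_\ell(\mu)\bigr).
$$

**Proposition 2.4.** *The conic model satisfies (4). We have $\underline\Psi_\ell\le\Psi\le\overline\Psi_\ell$, with equality on $\mathcal S_\ell$. The functions $\overline\Psi_\ell$ are convex, nonincreasing in $\ell$, and Lipschitz with a constant independent of $\ell$ and of the snapshots.*

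*Proof.* By Lemma 2.2, $\Psi=\max_\chi s_\chi\cdot\mu$ is sublinear. This gives the enclosure and the equality on $\mathcal S_\ell$. Each $\overline\Psi_\ell$ is sublinear and $\overline\Psi_{\ell+1}\le\overline\Psi_\ell$, so $\max_{|h|=1}\overline\Psi_0(h)$ is a common Lipschitz constant.

Let $y=y(\mu)$ and $v=y_\ell(\mu)$. Then $-\Delta v+v_+=\mathcal B\mu-f$, where

$$
f=\sum_\nu\alpha_\nu y(\nu)_+-v_+=\sum_\nu\alpha_\nu y(\nu)_--v_-\ge0 .
$$

Choose $\chi\in\mathcal X$ with $y_+-v_+=\chi(y-v)$. Then $y-v=G_\chi f\ge0$, and hence $v_-\ge y_-$. It follows that $\|f\|_{L^1}\le\overline\Psi_\ell(\mu)-\Psi(\mu)$, and Lemma 2.1 gives (4). □

## 3 MOR for the Optimal Control Problem

### 3.1 Offline / Online RB Approach

We first show that a space fixed in advance cannot in general approximate the optimal states at an exponential rate, even if most values of $\xi$ are discarded. For $j=0$ and $\mathcal P=\mathbb R^p$, the optimal state is $y(\xi)$, so it suffices to consider states.

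**Proposition 3.1.** *Let $\Omega=(-2,2)$ and $\mathcal B(a,b)=a\mathbb 1_{(1,2)}-b\mathbb 1_{(-2,-1)}$. There is a nonempty open cone $\mathcal C\subset\mathbb R^2$ with the following property. For every $E\subset\mathcal C$ of positive measure, there is $c>0$ such that*

$$
\sup_{\mu\in E}\operatorname{dist}(y(\mu),W)\ge c\,n^{-7/2}
$$

*for all $n\ge1$ and all subspaces $W\subset L^2(\Omega)$ of dimension at most $n$.*

*Proof.* Let $g(x)=x$ for $x\le0$ and $g(x)=\sinh x$ for $x>0$. Then $g''=g_+$ and $g''''-g''=\delta_0$. For $|z|<1$, put

$$
\mu^z=(a_z,b_z)=\Bigl(\frac{\sinh(2-z)}{\cosh1-1},\,4+2z\Bigr).
$$

We claim that

$$
y(\mu^z)(x)=g(x-z)+\frac{b_z}2(x+1)^2\mathbb 1_{\{x<-1\}}-a_z(\cosh(x-1)-1)\mathbb 1_{\{x>1\}} .
$$

The right-hand side is $C^1$ and vanishes at $\pm2$. It is nonpositive on $(-2,-1)$ by convexity and nonnegative on $(1,2)$ by the maximum principle. The equation then follows by substitution.

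The map $(\alpha,z)\mapsto\alpha\mu^z$, $\alpha>0$, is a diffeomorphism onto an open cone $\mathcal C$. By positive homogeneity and Fubini's theorem, it suffices to prove the bound for the controls $\mu^z$ with $z$ in a set $Z\Subset(-1,1)$ of positive measure.

Choose $2n$ points $z_i\in Z$ whose distances from each other and from $\pm1$ are at least $2h$, where $h=c_1/n$. Let $\phi_i$ be a fixed smooth bump, rescaled to $(z_i-h,z_i+h)$, with $\phi_i(z_i)=1$. The supports are disjoint, so the map

$$
v\mapsto\Bigl(\int_\Omega v\,(\phi_i''''-\phi_i'')\,\mathrm dx\Bigr)_{i=1}^{2n}
$$

has norm at most $Ch^{-7/2}$. It sends $y(\mu^{z_i})$ to the $i$-th unit vector. The squared distances of these $2n$ unit vectors from the image of $W$ sum to at least $n$. One of the distances is therefore at least $2^{-1/2}$, which proves the claim. □

### 3.2 Adaptive RB Approach

Fix a compact search set $\mathcal Q\subset\mathcal P$ containing a global minimizer, and a number $R\ge\max_{\mathcal Q}\|y(\mu)\|$. The reduced states on $\mathcal Q$ are bounded independently of the snapshots. A bound is $(1+C_q)R$ for the Petrov–Galerkin model and $R+\max_{\mathcal Q}\Delta_0$ for the conic model.

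Let $L>0$ be a Lipschitz constant of $j$ on the ball of that radius, and define

$$
\underline J_\ell(\mu)=j(y_\ell(\mu))+\frac\sigma2|\mu-\xi|^2-2L\Delta_\ell(\mu).
$$

In [3], the basis is enriched along Newton iterates. We enrich it where the lower bound $\underline J_\ell$ is smallest, following the principle of Piyavskii [16].

> **Algorithm 1:** Adaptive RB Method for Global Optimization.
>
> **Require:** Search set $\mathcal Q$, constant $L$, tolerance $\varepsilon>0$
>
> **Return:** Global $\varepsilon$-minimizer of $(\mathbf P)$
>
> **for** $\ell=0,1,2,\dots$ **do**
> - Choose $\mu_{\ell+1}\in\mathcal Q$ with $\underline J_\ell(\mu_{\ell+1})\le\inf_{\mathcal Q}\underline J_\ell+\varepsilon/4$;
> - Set $e_\ell=4L\Delta_\ell(\mu_{\ell+1})$;
> - **if** $e_\ell\le\varepsilon$ **then** return $\mu_{\ell+1}$;
> - Compute $y(\mu_{\ell+1})$ and add it to the model;

We denote the number of added snapshots by $n(\varepsilon)$. All bounds below hold for every admissible choice of the iterates.

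**Lemma 3.2.** *In every step and for all $\mu\in\mathcal Q$,*

$$
J(\mu_{\ell+1})+L\Delta_\ell(\mu)\le J(\mu)+\max\{e_\ell,\varepsilon\}. \tag{5}
$$

*In particular, the returned control satisfies $J(\mu_{\ell+1})\le\bar J+\varepsilon$.*

*Proof.* By (4), we have $J-3L\Delta_\ell\le\underline J_\ell\le J-L\Delta_\ell$ on $\mathcal Q$. The choice of $\mu_{\ell+1}$ thus gives

$$
J(\mu_{\ell+1})-\tfrac34e_\ell\le J(\mu)-L\Delta_\ell(\mu)+\tfrac14\varepsilon.\qquad\square
$$

The certificate is valid for all data. Genericity is needed only for the rate.

### 3.3 A Generic Growth Condition

**Definition 3.3.** For $t>0$, problem $(\mathbf P)$ is called *$t$-regular* if there is $\chi\in\mathcal X$ such that

$$
\rho(\mu,\chi)\le t\,(J(\mu)-\bar J)\qquad\text{for all }\mu\in\mathcal P. \tag{6}
$$

Generic quadratic growth is a classical consequence of Alexandrov's theorem. It does not imply (6), because $\rho$ may grow linearly in some directions and quadratically in others. The next theorem provides generic growth relative to the Bregman distance of an arbitrary convex function.

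Its proof compares volumes of contact sets, as in the Alexandrov–Bakelman–Pucci estimate. The translation argument is a continuous analogue of Ta-Shma's proof of the isolation lemma [19].

**Theorem 3.4.** *Let $\mathcal M\subset\mathbb R^p$ be nonempty and let $F:\mathcal M\to\mathbb R$ be continuous. Put $F_\zeta(\mu)=F(\mu)-\zeta\cdot\mu$, and assume that $m(\zeta)=\inf_{\mathcal M}F_\zeta$ is finite for all $\zeta\in\mathbb R^p$. Let $\mathcal Y$ be a compact metric space, and let $\varrho:\mathcal M\times\mathcal Y\to[0,\infty)$ be continuous in each variable.*

*Suppose there are a function $\Theta:\mathcal M\to\mathbb R$ and a linear map $T$ from $\mathbb R^p$ into a Hilbert space with the following property. For every $\nu\in\mathcal M$, there are $\chi_\nu\in\mathcal Y$ and $s_\nu\in\mathbb R^p$ such that*

$$
\varrho(\mu,\chi_\nu)\le\Theta(\mu)-\Theta(\nu)-s_\nu\cdot(\mu-\nu),\qquad s_\nu\cdot h\le\|Th\| \tag{7}
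$$

*for all $\mu\in\mathcal M$ and $h\in\mathbb R^p$. Then, for every $t>0$, the set*

$$
\mathcal G=\bigl\{\zeta:\ \text{there is }\chi\in\mathcal Y\text{ with }\varrho(\cdot,\chi)\le t\,(F_\zeta-m(\zeta))\text{ on }\mathcal M\bigr\}
$$

*is closed, and every Gaussian measure $\gamma=\mathcal N(\zeta_0,\tau^2I)$, $\tau>0$, satisfies*

$$
\gamma(\mathcal G)\ge1-\frac{\|T\|_{\rm HS}}{\tau t}.
$$

*Proof.* For a nonempty finite set $A\subset\mathcal M$, define $\mathcal G(A)$ like $\mathcal G$, with the same function $m$, but require the inequality only on $A$. The finite concave function $m$ is continuous and $\mathcal Y$ is compact, so $\mathcal G(A)$ is closed.

Let $A_k$ be increasing finite sets with dense union. If $\zeta\in\bigcap_k\mathcal G(A_k)$, the corresponding sets of admissible $\chi$ are nonempty, compact and nested. A common element is admissible on all of $\mathcal M$ by continuity. Thus $\mathcal G$ is the decreasing intersection of the sets $\mathcal G(A_k)$, and it suffices to estimate $\gamma(\mathcal G(A))$.

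For $\nu\in A$, let $C_\nu$ be the set of all $\zeta'$ for which $\nu$ minimizes $F_{\zeta'}-\Theta/t$ over $A$. These polyhedra cover $\mathbb R^p$. If $\zeta\in C_\nu+s_\nu/t$, then for all $\mu\in A$,

$$
t\,(F_\zeta(\mu)-F_\zeta(\nu))\ge\Theta(\mu)-\Theta(\nu)-s_\nu\cdot(\mu-\nu)\ge\varrho(\mu,\chi_\nu)\ge0 .
$$

This has two consequences. First, $C_\nu+s_\nu/t\subset\mathcal G(A)$, since $F_\zeta(\nu)\ge m(\zeta)$. Second, the translated cells of distinct points $\nu,\nu'$ meet only in the hyperplane $\{\zeta:F_\zeta(\nu)=F_\zeta(\nu')\}$. If $\varphi$ is the density of $\gamma$, we therefore have

$$
\gamma(\mathcal G(A))\ge\sum_{\nu\in A}\int_{C_\nu}\varphi(\zeta+s_\nu/t)\,\mathrm d\zeta .
$$

Put $a=\|T\|_{\rm HS}/(\tau t)$. The second condition in (7) implies $|s_\nu|\le\|T\|_{\rm HS}$ and

$$
\varphi(\zeta+s_\nu/t)\ge\varphi(\zeta)\exp\Bigl(-\frac{\|T(\zeta-\zeta_0)\|}{t\tau^2}-\frac{a^2}2\Bigr).
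$$

The right-hand side does not depend on $\nu$. Since $\int\|T(\zeta-\zeta_0)\|\,\mathrm d\gamma\le\tau\|T\|_{\rm HS}$, Jensen's inequality gives

$$
\gamma(\mathcal G(A))\ge e^{-a-a^2/2}\ge1-a.\qquad\square
$$

We call $(\mathbf P)$ *regular* if it is $t$-regular for some $t$ and has a minimizer $\bar\mu$ such that

$$
|\mu-\bar\mu|^2\le C\,(J(\mu)-\bar J)\qquad\text{for all }\mu\in\mathcal P \tag{8}
$$

with some constant $C$. The minimizer is then unique.

**Theorem 3.5.**

1) *If $\xi\sim\mathcal N(\xi_0,\tau^2I)$, then for every $t>0$,*
$$
\mathbb P\bigl((\mathbf P)\text{ is not }t\text{-regular}\bigr)\le\frac{C_\Omega|\Omega|\,\|\mathcal B\|}{(1-q)\,\sigma\tau t}.
$$
2) *Problem $(\mathbf P)$ is regular for almost every $\xi\in\mathbb R^p$.*
3) *Let $\mathcal B$ be injective, and fix any $\xi\in\mathbb R^p$ and $y^d\in L^2(\Omega)$. Then $(\mathbf P)$ with $j(y)=\frac12\|y-y^d-\mathcal B\zeta\|^2$ is regular for almost every $\zeta\in\mathbb R^p$.*

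Part 3) is what we mean by "almost every desired state". It includes the case $\xi=0$ considered in [3].

*Proof.* 1) Let $F(\mu)=j(y(\mu))+\frac\sigma2|\mu|^2$ and $\zeta=\sigma\xi$, so that $F_\zeta-m(\zeta)=J-\bar J$ for $\mathcal M=\mathcal P$. By Lemma 2.2, Theorem 3.4 applies with

$$
\mathcal Y=\mathcal X,\qquad \varrho=\rho,\qquad \Theta=\Psi,\qquad T=\frac{|\Omega|^{1/2}}{1-q}\,G\mathcal B .
$$

Lemma 2.1 bounds $\|T\|_{\rm HS}$, and $\zeta$ has covariance $\sigma^2\tau^2I$.

2) Letting $t\to\infty$ in 1) gives (6) for almost every $\xi$. To obtain (8), consider the nonempty sets among $\mathcal P_k=\{\mu\in\mathcal P:|\mu|\le k\}$, $k\in\mathbb N$. Apply Theorem 3.4 with

$$
\mathcal M=\mathcal Y=\mathcal P_k,\qquad \varrho(\mu,\chi)=|\mu-\chi|^2,\qquad \Theta=|\cdot|^2,\qquad T=2kI .
$$

For almost every $\xi$, this gives quadratic growth on every $\mathcal P_k$. For large $k$ we have

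$$
J(\mu)-\bar J\ge\tfrac\sigma4|\mu|^2\qquad\text{on }\mathcal P\setminus\mathcal P_k, \tag{9}
$$

so the growth extends to $\mathcal P$.

3) We use $z=S(\mu):=\mathcal B^*y(\mu)$ as a new variable. The map $S$ is Lipschitz. Monotonicity of the max term and injectivity of $\mathcal B$ give

$$
(S(\mu)-S(\nu))\cdot(\mu-\nu)\ge\|\nabla(y(\mu)-y(\nu))\|^2\ge c\|\mathcal B(\mu-\nu)\|_{V'}^2\ge c'|\mu-\nu|^2 .
$$

Hence $S$ is a bi-Lipschitz bijection of $\mathbb R^p$. Splitting the columns of $\mathcal B$ into positive and negative parts and using Lemma 2.2, we see that each component of $S$ is a difference of convex functions (DC).

We use three facts about maps between finite-dimensional spaces. Compositions of locally DC maps are locally DC, and locally DC functions on $\mathbb R^p$ are DC [12]. The inverse of a bi-Lipschitz, locally DC bijection between open sets is locally DC [20, Section 5]. Consequently, $S^{-1}$ and $\Psi\circ S^{-1}$ are DC.

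Put $u_\chi=\Psi\circ S^{-1}-s_\chi\cdot S^{-1}$. The vectors $s_\chi$ are uniformly bounded, so there is one convex function $\Theta:\mathbb R^p\to\mathbb R$ such that $\Theta-u_\chi$ is convex for every $\chi\in\mathcal X$. A large multiple of the sum of all convex functions in the DC representations has this property.

Given $z_0$, take $\chi=\chi(S^{-1}(z_0))$ and $s\in\partial(\Theta-u_\chi)(z_0)$. By (3), we have $u_\chi(z_0)=0$ and

$$
0\le\rho(S^{-1}(z),\chi)\le u_\chi(z)\le\Theta(z)-\Theta(z_0)-s\cdot(z-z_0)\qquad\text{for all }z\in\mathbb R^p .
$$

In particular, $s\in\partial\Theta(z_0)$, so these vectors are bounded for $z_0$ in a compact set. Thus (7) holds on $\mathcal M=S(\mathcal P_k)$, with $T$ a multiple of the identity.

Replacing $y^d$ by $y^d+\mathcal B\zeta$ changes the cost by $-\zeta\cdot z$ plus a constant. For almost every $\zeta$, Theorem 3.4 therefore gives (6) for the problems restricted to all $\mathcal P_k$. The argument of 2), in the variable $z$, gives (8) for these problems. Both inequalities extend to $\mathcal P$, with larger constants, by (9) and $\rho(\mu,\chi)\le C|\mu|$. □

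**Remark 3.6.** *Regularity does not imply differentiability. Let $\mathcal P=\mathbb R$, $\mathcal B\mu=\mu\mathbb 1_\Omega$ and $j(y)=\frac12\|y-1\|^2$. Then $y(\mu)=\mu G_11$ for $\mu\ge0$ and $y(\mu)=\mu G_01$ for $\mu\le0$. For all $\xi$ in the nontrivial interval*

$$
-\int_\Omega G_01\,\mathrm dx<\sigma\xi<-\int_\Omega G_11\,\mathrm dx,
$$

*the minimizer is $\bar\mu=0$. The optimal state vanishes on all of $\Omega$, and $J$ has a kink at $\bar\mu$.*

### 3.4 Convergence Rate for the Petrov–Galerkin Model

We can now prove the main result. We write $\log_2^+=\max\{0,\log_2\}$.

**Theorem 3.7.** *If $(\mathbf P)$ is $t$-regular, then Algorithm 1 with the Petrov–Galerkin model terminates for every $\varepsilon>0$, and*

$$
n(\varepsilon)\le\Bigl(p+|\Omega|\,(64\,C_qLt)^{\frac{2d}{4-d}}\Bigr)\,\log_2^+\frac{16\,C_qLR}{\varepsilon}. \tag{10}
$$

The algorithm knows neither $t$ nor the function $\chi$ in (6). The idea is that every new snapshot is much closer to one fixed finite-dimensional space than to the span of its predecessors. A determinant comparison, of the kind used for greedy bases in [10], shows that this can happen only logarithmically often.

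*Proof.* Suppose that $n\ge1$ snapshots $v_k=y(\mu_k)$ have been added, and put $\delta_k=\operatorname{dist}(v_k,V_{k-1})$. Proposition 2.3 and Lemma 3.2 give

$$
\varepsilon<e_{k-1}\le4C_qL\,\delta_k,\qquad J(\mu_k)-\bar J\le4C_qL\,\delta_k\qquad(1\le k\le n). \tag{11}
$$

Take $\chi$ from (6) and define $\lambda$ by $\lambda^{1-d/4}=64C_qLt$. With $\Pi_\lambda$ as in Lemma 2.1, let

$$
W=G_\chi\mathcal B(\mathbb R^p)+\operatorname{range}\Pi_\lambda .
$$

Then $\dim W$ is at most the first factor in (10). Combining (2), Lemma 2.1, (6) and (11), we obtain

$$
\operatorname{dist}(v_k,W)\le4\lambda^{d/4-1}\rho(\mu_k,\chi)\le16\lambda^{d/4-1}C_qLt\,\delta_k=\frac{\delta_k}4 . \tag{12}
$$

The vectors $u_k=v_k/\delta_k$ have Gram determinant one. Put $\theta=\varepsilon/(16C_qLR)$. By (11) and $\delta_1\le R$, we have $\theta<1$ and $\theta\|u_k\|\le\frac14$. Let $P_W$ be the orthogonal projection onto $W$, and define

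$$
H=\theta P_W+(I-P_W).
$$

By (12), $\|Hu_k\|\le\frac12$. Hadamard's inequality shows that the Gram determinant of $Hu_1,\dots,Hu_n$ is at most $4^{-n}$.

On the other hand, consider the quadratic form $\|Hu\|^2=\|u\|^2-(1-\theta^2)\|P_Wu\|^2$ on $V_n$. Its eigenvalues lie in $[\theta^2,1]$, and at most $\dim W$ of them differ from one. The same Gram determinant is therefore at least $\theta^{2\dim W}$. Hence $n\le\dim W\,\log_2(1/\theta)$. □

**Corollary 3.8.** *Consider Algorithm 1 with the Petrov–Galerkin model.*

1) *For almost every $\xi$, and for almost every desired state in the setting of Theorem 3.5-3), the global minimizer $\bar\mu$ is unique. There is a constant $C$, depending on the data, such that for all $\varepsilon\in(0,\frac12)$ the returned control $\hat\mu$ satisfies*
$$
n(\varepsilon)\le C\log\frac1\varepsilon,\qquad J(\hat\mu)-\bar J\le\varepsilon,\qquad |\hat\mu-\bar\mu|+\|y(\hat\mu)-y(\bar\mu)\|_V\le C\sqrt\varepsilon .
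$$
2) *Let $\mathcal P=\mathbb R^p$, $\|\mathcal B\|\le b$, $\xi\sim\mathcal N(0,\tau^2I)$ and $\delta\in(0,1)$. Then $\mathcal Q$ and $L$ can be chosen so that, with probability at least $1-\delta$,*
$$
n(\varepsilon)\le(p+C)\log_2^+(C/\varepsilon)\qquad\text{for all }\varepsilon>0 .
$$
*Here $C$ depends only on $\Omega,j,\sigma,\tau,b$ and $\delta$.*

*Proof.* Part 1) follows from Theorems 3.5 and 3.7, Lemma 3.2 and (8).

For 2), let $j_0$ be a lower bound of $j$. As in [3, Remark 3.2], all minimizers lie in

$$
\mathcal Q=\{\mu:\tfrac\sigma2|\mu-\xi|^2\le j(y(\xi))-j_0\}.
$$

From $N(y(\mu))=G\mathcal B\mu$ we get

$$
\|y(\mu)\|\le(1-q)^{-1}\bigl(\|G\mathcal B\xi\|+b\|G\|\,|\mu-\xi|\bigr).
$$

Thus $R$ and $L$ can be taken as nondecreasing functions of $\|G\mathcal B\xi\|$ that depend only on $\Omega,j,\sigma$ and $b$. By Lemma 2.1,

$$
\mathbb E\|G\mathcal B\xi\|^2\le\tau^2b^2C_\Omega^2|\Omega|. \tag{13}
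$$

Markov's inequality bounds $R$ and $L$ independently of $p$ outside an event of probability $\delta/2$. Theorem 3.5-1) does the same for $t$. Now apply (10). □

Although $|\xi|$ is of order $\tau\sqrt p$ in part 2), estimate (13) shows that the state $y(\xi)$ is only of order $\tau$.

**Remark 3.9.**

1) *Exceptional data must be excluded. In the setting of Proposition 3.1, let $j=0$, $\xi=0$, $L=1$, and let $\mathcal P=\mathcal Q$ be the unit circle. Every control is optimal, so (5) gives $\Delta_\ell\le\varepsilon$ on the whole circle at termination. By homogeneity and Proposition 3.1, $n(\varepsilon)\ge c\,\varepsilon^{-2/7}$ for small $\varepsilon$.*
2) *The linear dependence on $p$ cannot be removed for this algorithm uniformly in the problem at the level of basis size: at least $p$ functions can be necessary. Let $j=0$, $\mathcal P=\mathbb R^p$ and $\mathcal B$ injective, and let $\xi\in\operatorname{int}\mathcal Q$ be a point of differentiability of $y(\cdot)$. At termination, (5) gives $L\operatorname{dist}(y(\xi+h),V_\ell)\le\frac\sigma2|h|^2+\varepsilon$. Take $h=0$ and $|h|=\sqrt\varepsilon$. Since $\mathcal B^*y(\cdot)$ is bi-Lipschitz, $y'(\xi)$ is injective, and hence $n(\varepsilon)\ge p$ for small $\varepsilon$. We do not claim that the product $p\log(1/\varepsilon)$ is optimal.*

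### 3.5 Total Cost for the Conic Model

Theorem 3.7 does not count the work of minimizing $\underline J_\ell$. With the conic model, that minimization involves no PDE solve. Each element of $\mathcal S_\ell$ costs one state solve and one linear solve for $s(\nu)$. The whole algorithm therefore uses $2(2p+n(\varepsilon))$ PDE solves.

**Theorem 3.10.** *Let $b>0$, and let $\mathcal Q$ and $L$ be admissible for all $|\xi|\le b$. There is a constant $C$, depending on the data and on $p$, with the following property. For every $\varepsilon\in(0,\frac12)$, there is a measurable function $N_\varepsilon$ such that Algorithm 1 with the conic model satisfies*

$$
n(\varepsilon)\le N_\varepsilon(\xi)\quad\text{for }|\xi|\le b,\qquad \int_{|\xi|\le b}N_\varepsilon(\xi)\,\mathrm d\xi\le C\log\frac1\varepsilon .
$$

The proof adapts the Macbeath region technique of convex geometry [7, 11] to approximate subdifferentials.

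*Proof.* Fix $\eta>0$. Call a nonterminal step $\ell$, and its iterate $\mu_{\ell+1}$, *counted* if $\eta/2<e_\ell\le\eta$. Nonterminal steps satisfy $\varepsilon<e_\ell\le4L\max_{\mathcal Q}\Delta_0$, so $O(\log(1/\varepsilon))$ dyadic values of $\eta$ cover all of them. It suffices to bound the number of counted steps by a measurable function of $\xi$ whose integral is bounded independently of $\eta$.

Set $F=j(y(\cdot))+\frac\sigma2|\cdot|^2$, $\zeta=\sigma\xi$ and $m=\min_{\mathcal Q}F_\zeta$. Put $\psi=LC_\Omega\Psi$ and $\overline\psi_\ell=LC_\Omega\overline\Psi_\ell$. Let $\Lambda$ be the sum of $\sigma b$ and a common Lipschitz constant of all $\overline\psi_\ell$.

Let $f$ and $g$ be the largest convex $\Lambda$-Lipschitz functions on $\mathbb R^p$ with $f\le F$ and $g\le F+\psi$ on $\mathcal Q$. Put $\Phi=f+g$. These functions do not depend on $\xi$. Since $\Lambda|\cdot|-C$ is a competitor in both definitions for large $C$, the conjugate $\Phi^*$ is bounded on the closed ball of radius $2\Lambda$. It is infinite outside this ball.

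For $\nu\in\mathbb R^p$, define

$$
\omega_\nu(s)=\Phi^*(s)+\Phi(\nu)-s\cdot\nu\ge0,\qquad K(\nu)=\{s:\omega_\nu(s)\le\eta\}=\partial_\eta\Phi(\nu).
$$

The set $K(\nu)$ is compact and convex. It has nonempty interior, since it contains a small homothetic copy of that ball. Hence

$$
D(\nu)=K(\nu)-K(\nu),\qquad \|h\|_\nu=\eta^{-1}\max_{u\in D(\nu)}u\cdot h
$$

defines a norm on $\mathbb R^p$.

*Step 1: second differences.* We claim that

$$
\Phi(\nu+h)+\Phi(\nu-h)-2\Phi(\nu)\le2\eta\qquad\text{if }\|h\|_\nu\le1. \tag{14}
$$

By continuity we may assume $\|h\|_\nu<1$. Take $s\in\partial\Phi(\nu)$ and $s'\in\partial\Phi(\nu+h)$, and put $a=(s'-s)\cdot h$. Then $\omega_\nu(s)=0$ and $\omega_\nu(s')\le a$. If $a\ge\eta$, then $s+\frac\eta a(s'-s)\in K(\nu)$, which contradicts $\|h\|_\nu<1$. Hence $\Phi(\nu+h)-\Phi(\nu)-s\cdot h\le a<\eta$. Adding the same estimate for $-h$ proves (14).

*Step 2: separation of the iterates.* Let $\ell$ be counted and $\nu=\mu_{\ell+1}$. By (5),

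$$
F_\zeta(\nu)\le m+\eta,\qquad \overline\psi_\ell-\psi\le F_\zeta-m+\eta\quad\text{on }\mathcal Q .
$$

The definitions of $f$ and $g$ now imply $\zeta\in\partial_\eta f(\nu)$, as well as

$$
g(\mu)\ge\overline\psi_\ell(\mu)+\zeta\cdot\mu+m-\eta\quad(\mu\in\mathbb R^p),\qquad g(\nu)\le\psi(\nu)+\zeta\cdot\nu+m+\eta .
$$

Let $k>\ell$ also be counted. The function $w(\mu)=\overline\psi_k(\mu)-LC_\Omega\,s(\nu)\cdot\mu$ is convex, vanishes at $\nu$, and satisfies $w\ge L\Delta_k\ge0$. For $\|h\|_\nu\le1$, the last display, the inequality $\overline\psi_k\le\overline\psi_\ell$, convexity of $f$ and (14) give

$$
w(\nu+h)+w(\nu-h)\le g(\nu+h)+g(\nu-h)-2g(\nu)+4\eta\le6\eta .
$$

By convexity, $w(\nu+h)\le6\eta\|h\|_\nu$ for these $h$. Since $w(\mu_{k+1})\ge e_k/4>\eta/8$, we conclude that

$$
\|\mu_{k+1}-\mu_{\ell+1}\|_{\mu_{\ell+1}}>1/48. \tag{15}
$$

*Step 3: comparison of neighbors.* By John's theorem, there are a point $z(\nu)$ and a centered ellipsoid $E(\nu)$ with

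$$
z(\nu)+E(\nu)\subset K(\nu)\subset z(\nu)+pE(\nu).
$$

Put $M(\nu)=z(\nu)+\frac12E(\nu)$, and call $\mu,\nu$ *neighbors* if $M(\mu)\cap M(\nu)\neq\emptyset$. We claim that neighbors satisfy

$$
D(\mu)\subset8pD(\nu),\qquad \|\mu-\nu\|_\mu\le10p,\qquad \partial_\eta f(\mu)-\partial_\eta f(\nu)\subset9pD(\nu). \tag{16}
$$

Let $s\in M(\mu)\cap M(\nu)$ and $u\in\frac12E(\mu)$. Then $\omega_\mu(s\pm u)\le\eta$ and $\omega_\nu(s)\le\eta$. The function $\omega_\nu-\omega_\mu$ is affine with gradient $\mu-\nu$. Therefore

$$
\omega_\nu(s+u)+\omega_\nu(s-u)\le4\eta,\qquad 2u\cdot(\mu-\nu)\le\omega_\nu(s+u)+\omega_\mu(s-u)\le5\eta .
$$

For $s_0\in\partial\Phi(\nu)$, both points $\frac34s_0+\frac14(s\pm u)$ thus lie in $K(\nu)$, so $u/2\in D(\nu)$. Together with $D(\mu)\subset2pE(\mu)$, this proves the first two assertions.

By [18, Theorem 16.4], we can write $s=s_1+s_2$ with $\Phi^*(s)=f^*(s_1)+g^*(s_2)$. The Fenchel–Young inequality for $g$ then gives $s_1\in\partial_\eta f(\mu)\cap\partial_\eta f(\nu)$. A translate of $\partial_\eta f(\mu)$ lies in $K(\mu)$, so $\partial_\eta f(\mu)-s_1\subset D(\mu)$, and likewise for $\nu$. The third assertion now follows from the first.

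*Step 4: counting.* Choose a maximal family of points $\nu_i\in\mathcal Q$ whose sets $M(\nu_i)$ are pairwise disjoint. It is countable and independent of $\xi$, and $\sum_i|M(\nu_i)|\le(4\Lambda)^p$. Every point of $\mathcal Q$ is a neighbor of some $\nu_i$.

Consider the counted iterates that are neighbors of $\nu_i$. In the norm $\|\cdot\|_{\nu_i}$, they lie within distance $10p$ of $\nu_i$ and are $1/(384p)$-separated, by (15), (16) and the symmetry of the neighbor relation. There are thus at most $(1+7680p^2)^p$ of them.

Fix $\zeta_i\in\partial f(\nu_i)$. By Step 2 and (16), there are no such iterates unless $\zeta$ belongs to

$$
Z_i=\zeta_i+9pD(\nu_i),\qquad\text{where}\quad |Z_i|\le(36p^2)^p|M(\nu_i)| .
$$

The number of counted steps is therefore at most $(1+7680p^2)^p\sum_i\mathbb 1_{Z_i}(\sigma\xi)$. The integral of this function is bounded independently of $\eta$. □

**Remark 3.11.** *Let $j(y)=\frac12\|y-y^d\|^2$ and let $\mathcal Q$ be a polytope. The cones of the dual feasible bases of the linear program for $\overline\Psi_\ell$ cover $\mathbb R^p$. On each cone, an optimal $\alpha$ is linear in $\mu$, and the resulting $\underline J_\ell$ is convex. Where cones overlap, we select the solution giving the smallest value of $\underline J_\ell$.*

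*The global step then reduces to at most $\binom{2p+\ell}{p}$ convex quadratic programs in $p+1$ variables. The PDE enters them only through $\Psi(\nu)$, $s(\nu)$ and the inner products of the snapshots with each other and with $y^d$. For fixed $p$, their number and size are polynomial in $\ell$.*

## 4 Conclusion

The max term can restrict fixed reduced spaces to algebraic convergence. For almost all data, however, it does not prevent an adaptively built space from certifying the global optimum at an exponential rate. The reason is the growth condition (6): near-optimal states satisfy one common linear equation up to an error proportional to their suboptimality. This yields a bound on the basis size that is linear in the number of controls, and it gives a rigorous counterpart to the advantage of adaptivity observed in [3].

The results concern Algorithm 1 with exact PDE solves and finitely many controls. They do not establish convergence of the Newton-based algorithm of [3]. The bound that is linear in $p$ counts snapshots, while the bound on all PDE solves has a constant that grows rapidly with $p$. Whether the total work can be polynomial in both $p$ and $\log(1/\varepsilon)$ is not settled here.

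## References

[1] A. Ahmad Ali, K. Deckelnick, and M. Hinze. Global minima for semilinear optimal control problems. *Computational Optimization and Applications*, 65:261–288, 2016.

[2] F. Bachoc, T. Cesari, and S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. arXiv:2102.01977, 2021.

[3] M. Bernreuther, G. Müller, and S. Volkwein. Reduced basis model order reduction in optimal control of a nonsmooth semilinear elliptic PDE. Preprint SPP1962-138, 2020.

[4] R.E. Burkard, H.W. Hamacher, and G. Rote. Sandwich approximation of univariate convex functions with an application to separable convex programming. *Naval Research Logistics*, 38:911–924, 1991.

[5] C. Christof, C. Clason, C. Meyer, and S. Walther. Optimal control of a non-smooth semilinear elliptic equation. *Mathematical Control and Related Fields*, 8:247–276, 2018.

[6] A. Cohen and R. DeVore. Kolmogorov widths under holomorphic mappings. *IMA Journal of Numerical Analysis*, 36:1–12, 2016.

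[7] S. Arya, G.D. da Fonseca, and D.M. Mount. On the combinatorial complexity of approximating polytopes. *Discrete & Computational Geometry*, 58:849–870, 2017.

[8] E.B. Davies. *Heat Kernels and Spectral Theory*. Cambridge University Press, 1989.

[9] D. Davis and L. Jiang. A nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. arXiv:2205.00064, 2022.

[10] R. DeVore, G. Petrova, and P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constructive Approximation*, 37:455–466, 2013.

[11] G. Ewald, D.G. Larman, and C.A. Rogers. The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika*, 17:1–20, 1970.

[12] P. Hartman. On functions representable as a difference of convex functions. *Pacific Journal of Mathematics*, 9:707–713, 1959.

[13] F. Kangal, K. Meerbergen, E. Mengi, and W. Michiels. A subspace method for large-scale eigenvalue optimization. *SIAM Journal on Matrix Analysis and Applications*, 39:48–82, 2018.

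[14] M. Kartmann and S. Volkwein. Optimality-based control space reduction for high-dimensional control spaces. arXiv:2510.14479, 2025.

[15] T. Keil, L. Mechelli, M. Ohlberger, F. Schindler, and S. Volkwein. A non-conforming dual approach for adaptive trust-region reduced basis approximation of PDE-constrained parameter optimization. *ESAIM: Mathematical Modelling and Numerical Analysis*, 55:1239–1269, 2021.

[16] S.A. Piyavskii. An algorithm for finding the absolute extremum of a function. *USSR Computational Mathematics and Mathematical Physics*, 12(4):57–67, 1972.

[17] E. Qian, M. Grepl, K. Veroy, and K. Willcox. A certified trust region reduced basis approach to PDE-constrained optimization. *SIAM Journal on Scientific Computing*, 39(5):S434–S460, 2017.

[18] R.T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[19] N. Ta-Shma. A simple proof of the isolation lemma. *Electronic Colloquium on Computational Complexity*, TR15-080, 2015.

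[20] L. Veselý and L. Zajíček. Delta-convex mappings between Banach spaces and applications. *Dissertationes Mathematicae*, 289, 1989.
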